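# Sampling under Many Exact Sum Constraints: Local Switches, and Multiway Tables with Typical or Near-Regular Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$ independent finite-valued variables conditioned on the exact values of $m$ integer sums, where $m$ may be nearly as large as $k$. Suppose that each variable changes the vector of sums by at most $\rho$. Suppose also that each sum has $\rho^2\,\mathrm{polylog}(k)$ *switches*: variables that, with constant probability, can change that sum by one and leave the others alone. We give a polynomial-time posterior sampler whose total variation error is small on average over data generated by the model. For arbitrary data the problem remains NP-hard.

We apply the sampler to tables with a fixed number of factors, each having at least polylogarithmically many levels. For every hierarchical Poisson or logistic model with bounded, unknown cell parameters, it samples the conditional distribution given the margins, with small average error. For binary tables, it samples almost uniformly for *every* set of margins near those of a constant density.

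## 1 Introduction

Deterministic relationships defeat standard Monte Carlo inference. Rejection almost never succeeds, and single-variable updates cannot move. Li, Ramsundar and Russell [15] studied independent variables conditioned on one sum, and proposed samplers for this case as components of inference in larger networks. But a network usually has many constraints with shared parents, so resampling the parents of one constraint breaks the others. This paper treats all the constraints together.

**Problem 1** (Sampling from the posterior given many sums). *Given independent finite-valued variables $X_i\sim\mu_i$, $i\le k$, maps $f_i$ into $\mathbb Z^m$, and $s\in\mathbb Z^m$, sample from the law $\nu_s$ of $X$ given $S=s$, where $S=\sum_i f_i(X_i)$.*

The classical instance is a contingency table with fixed margins, as required by exact conditional tests [8]. An $L\times L\times L$ table with given line sums has $L^3$ variables and about $3L^2$ constraints. Even deciding whether such a table exists is NP-complete [12].

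We show that a local condition makes Problem 1 tractable for data from the model. Each variable must have a bounded effect, and each constraint must have polylogarithmically many switches (Theorem 2). The number of constraints can then be as large as $k/\mathrm{polylog}(k)$.

The algorithm extracts from the switches a Gaussian *slack* for each constraint. Summing out the slack leaves a posterior with soft constraints, on which the Gibbs sampler mixes rapidly. The switches then absorb the residual, so that the output satisfies every constraint exactly.

Sec. 2 reviews earlier work, and Sec. 3 shows that some restriction on $s$ is necessary. Sec. 4 gives the algorithm and its analysis. Sec. 5 treats tables with a fixed number of factors and enough levels. It covers typical margins from hierarchical models with bounded parameters (Theorem 4), and all near-regular margins of dense binary tables (Theorem 5).

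## 2 Background and Previous Approaches

Diaconis and Sturmfels [8] connect the solutions of integer constraints by Markov bases. This gives no general mixing bound, and the bases of three-way tables can be arbitrarily complicated [7]. Sequential importance sampling for multiway tables [5] also lacks a polynomial guarantee.

Polynomial-time samplers are known for two-way binary tables, through matchings [13], and for two-way tables with large margins, through convex geometry [9]. To our knowledge, none was known for three-way tables with given line sums, growing sides and bounded mean cell counts.

Barvinok and Hartigan [4] and Kuperberg, Lovett and Peled [14] prove local limit theorems for many integer constraints. They need the number of variables to exceed a power of $m$, and they do not give samplers. Our switches are close to the local decodability condition of [14], and act as absorbers in the sense of [20]. Extracting a smooth component from a distribution is an old device [16, 18].

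Soft Gaussian constraints give a quadratic interaction. For binary variables, rapid mixing is known when the interaction has small spectral width [10], when it also has one large negative eigenvalue [17], or when its entrywise $\tanh$ satisfies a one-sided spectral bound [11]. We need vector-valued variables and interactions of large rank and norm. We know no published statement of that form, so we prove one as a tool (Theorem 3). The proof uses trickle-down and localization ideas [2, 6, 19] and entropic independence [1].

## 3 How Hard is the Problem?

A *switch for constraint $a$* is a variable $X_i$ with two designated values $x_i^0,x_i^1$ such that
$$f_i(x_i^1)-f_i(x_i^0)=e_a,\qquad \mu_i(x_i^0),\ \mu_i(x_i^1)\ge\gamma .$$
Each variable serves at most one constraint. Several variables may be merged to form one switch.

With large coefficients, a single constraint is already NP-hard [15]. Small coefficients and many switches do not remove the hardness for all targets.

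**Theorem 1.** *Deciding whether $P(S=s)>0$ is NP-hard, even if every $f_i$ has range of diameter at most $\sqrt3$ and every constraint has at least $\sqrt k$ switches with $\gamma=1/3$.*

*Proof.* Take an instance of EXACT COVER BY 3-SETS. Use a fair bit for each set, and a constraint with target 1 for each element. Add a further constraint, numbered 0, with switches uniform on $\{0,e_0\}$. Give each other constraint $a$ switches uniform on $\{0,e_a,e_0\}$. Polynomially many switches suffice to reach $\sqrt k$ per constraint. Let $s_0$ be the total number of switches. This forces all of them to equal $e_0$, leaving the original instance. □

## 4 GABS: Proposed Method for Many Constraints

We call the method GABS, for Gaussian ABSorption.

### 4.1 Basic assumptions

The input consists of the tables of $\mu_i$ and $f_i$, the switches, the target $s$, and an error $\delta\in(0,1/2)$. The range of every $f_i$ has Euclidean diameter at most $\rho$.

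For $\theta\in\mathbb R^m$, let $\mu_i^\theta\propto\mu_ie^{\theta\cdot f_i}$ and $\mu^\theta=\prod_i\mu_i^\theta$. All these priors have the same posterior $\nu_s$. Call $\theta$ *admissible* if, for every switch, $\mu_i^\theta$ gives both designated values probability at least $\gamma$. In particular, $\theta=0$ is admissible.

**Theorem 2.** *For every $\gamma>0$ there is a constant $C$ with the following property. Suppose each constraint has at least $C\rho^2\log^{13}(k/\delta)$ switches. Then GABS runs in time polynomial in the input size, and returns either FAIL or a configuration with $S=s$. For every admissible $\theta$, which the algorithm need not know,*
$$\mathbb E\,\big\|\mathrm{Law}(\text{output}\mid s)-\nu_s\big\|_{TV}\le\delta\qquad\text{when } s=S(X),\ X\sim\mu^\theta .$$

Below, $c$ and $C$ denote positive constants depending only on $\gamma$. Put
$$n=\lceil C_1\log(k/\delta)\rceil,\quad v=c_1n,\quad g(u)=e^{-u^2/2v},\quad M=\lceil\rho^2n^9\rceil,\quad\sigma^2=Mv .$$
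A *block* consists of $\lceil n/\gamma^2\rceil$ switches for one constraint, and a *batch* consists of $C_2n^3$ such blocks. Each constraint receives $M$ batches. We choose $c_1$ small, then the integer $C_2$ large, then $C_1$ large.

Lemma 1 will represent each batch by a hidden value $\omega$ and an integer slack $u$. The batch contributes $y(\omega)+ue_a$ to $S$, and the pair has weight $w(\omega)g(u)$. A variable outside the batches is its own hidden value, with $w=\mu_i$ and $y=f_i$. Let $Y$ be the sum of all the vectors $y$.

**Algorithm 1: GABS**

1. Run $Ck^{3/2}\log(k/\delta)$ random-scan Gibbs updates on the hidden values, with target proportional to $e^{-|s-Y|^2/2\sigma^2}\prod w$. Start as in Theorem 3(c).
2. For each $a$, split $s_a-Y_a$ into $M$ integer slacks $u_1,\dots,u_M$, with probability proportional to $\prod_jg(u_j)$.
3. If some pair $(\omega,u)$ is illegal in the sense of Lemma 1, return FAIL. Otherwise decode every batch and return the result.

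### 4.2 Extracting the slack

**Lemma 1.** *For each batch of constraint $a$, there are finitely many hidden values $\omega$, weights $w(\omega)>0$, and vectors $y(\omega)\in\mathbb Z^m$ of diameter at most $D=O(\rho n^4)$. There are also a set of legal pairs $(\omega,u)$, $u\in\mathbb Z$, and a randomized decoding of them, with two properties.*

*(i) Decoding the legal pairs, weighted by $w(\omega)g(u)$, gives exactly the prior of the batch. The decoded configuration contributes $y(\omega)+ue_a$ to $S$.*

*(ii) Let $\theta$ be admissible, and multiply the weights by $e^{\theta\cdot(y(\omega)+ue_a)}$. Then the illegal pairs have at most $e^{-cn}$ times the total weight of the legal pairs.*

*Proof.* For $z\in\{0,\dots,n\}$, define
$$\alpha_z=\frac1{n+1}\min_{0\le x\le n}\frac{\binom nx}{g(x-z)} .$$
Augment the prior with two kinds of coin flips.

- A switch that takes a designated value is marked *active* with probability $\gamma/\mu_i(X_i)$. Each designated value is thus taken, and marked, with probability exactly $\gamma$.
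- In a block with at least $n$ active switches, let $x$ count the values $x_i^1$ among the first $n$ of them. Give the block the *label* $z$ with probability $\alpha_zg(x-z)/\binom nx$. These probabilities sum to at most 1. Otherwise the block is unlabelled.

If some block is labelled, take the first one and erase the values of its first $n$ active switches. Let $\omega$ be all the remaining values, marks and labels, and let $u=x-z$. The probability of $(\omega,u)$ has the form $w(\omega)g(u)$, because the binomial coefficient cancels. The pair is legal when $0\le z+u\le n$. It is decoded by setting a uniformly chosen $z+u$ of the erased switches to $x_i^1$, and the rest to $x_i^0$. Let $y(\omega)$ be the contribution to $S$ when $u=0$.

If no block is labelled, let $\omega$ be the whole outcome and $w(\omega)$ its probability, and let only $u=0$ be legal. This proves (i). The diameter bound holds because a batch has $O(n^4)$ switches.

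For (ii), work under $\mu^\theta$. Each switch is active with each designated value with probability at least $\gamma^2$. By Chebyshev's inequality, a block has at least $n$ active switches with probability at least $1/2$. Given the marks, the active values are independent bits with mean
$$p=\frac{e^{\theta_a}}{1+e^{\theta_a}}\in[\gamma^2,1-\gamma^2].$$
Choose $c_1$ so that $v\le np(1-p)/4$ and $v\max(2|\theta_a|,\theta_a^2)\le\gamma^2n$ throughout this range. Set
$$\pi(x)=(1+e^{\theta_a})^{-n}\sum_z\alpha_zg(x-z)e^{\theta_ax},\qquad x\in\mathbb Z .$$
A block with $n$ active switches is labelled with probability $\sum_{x=0}^n\pi(x)$.

The method-of-types bound, with KL divergence bounded by $\chi^2$ divergence, gives
$$P(\mathrm{Bin}(n,p)=x)\ge\frac{e^{-(x-np)^2/(np(1-p))}}{n+1}\ge\frac{e^{-(x-np)^2/4v}}{n+1},\qquad0\le x\le n .$$
Take $z\in\{0,\dots,n\}$ nearest to $np-v\theta_a$, and put $z'=z+v\theta_a$. Then $g(x-z)e^{\theta_ax}$ is proportional to $g(x-z')$, and $|z'-np|\le1/2$. The binomial probabilities are therefore at least $c\,g(x-z')/n$. By the definition of $\alpha_z$, it follows that $\pi(x)\ge c\,g(x-z')/n^2$. Hence
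$$\sum_{x=0}^n\pi(x)\ge c/n^2. \tag{1}$$

For $j>0$, the definition also gives $\alpha_zg(n+j-z)\le g(j)/(n+1)$, and symmetrically below 0. Since $\sum_jg(j)e^{\theta_aj}\le C\sqrt n\,e^{\gamma^2n/2}$, we obtain
$$\sum_{x\notin[0,n]}\pi(x)\le C(1-\gamma^2)^n\sqrt n\,e^{\gamma^2n/2}. \tag{2}$$
Among pairs with a labelled block, the ratio of illegal to legal weight is the ratio of the left sides of (2) and (1). It is at most $e^{-cn}$.

Finally, (1) shows that no block is labelled with probability at most $e^{-cC_2n}$. Allowing every $u$ multiplies this weight by at most $C\sqrt n\,e^{\gamma^2n/2}$. Taking $C_2$ large finishes the proof. □

**Lemma 2.** *Uniformly over $u\in\mathbb Z$ and $j\le M$, the convolution powers on $\mathbb Z$ satisfy*
$$g^{*j}(u)=b_j\,e^{-u^2/2jv}\,(1+O(je^{-v}))$$
*for constants $b_j$. The law proportional to $g(u)e^{tu}$ on $\mathbb Z$ has mean $vt+O(ve^{-v})$.*

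*Proof.* For $v'\ge v/2$ and real $z$, Poisson summation gives
$$\sum_{x\in\mathbb Z}e^{-(x-z)^2/2v'}=\sqrt{2\pi v'}\Big(1+2\sum_{l\ge1}e^{-2\pi^2v'l^2}\cos2\pi lz\Big).$$
Complete the square and apply this with $v'=v(j-1)/j$, inductively in $j$. For the mean, differentiate the formula in $z$. □

### 4.3 Mixing under Gaussian slack

All constants in this subsection are universal.

**Theorem 3.** *Let $W_1,\dots,W_r$ be independent and finite-valued, with laws $w_j$. Let $y_j=y_j(W_j)\in\mathbb R^m$ have ranges of diameter at most $D$, and let $Y=\sum_jy_j$. Suppose $\sigma^2\ge C_0D^2\log(2r)$, and put $\lambda=\sigma^{-2}$. For any $s\in\mathbb R^m$, the law $\nu\propto e^{-\lambda|s-Y|^2/2}\prod_jw_j$ has the following properties.*

*(a) Each coordinate of $Y$ is subgaussian with variance proxy $4\sigma^2$.*

*(b) With $\theta=\lambda(s-\mathbb E_\nu Y)$, each marginal $\nu_j$ is within a factor $e^{3\lambda D^2}$ of the law $w_j^\theta\propto w_je^{\theta\cdot y_j}$.*

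*(c) Translate the $y_j$, and $s$ with them, so that each range contains 0. Started from $\prod_jw_j^{\lambda s}$, the Gibbs sampler is within total variation $\delta$ of $\nu$ after $O(r^{3/2}\log(r/\delta))$ updates.*

Translate as in (c), and scale so that $D=1$. Call any $\nu$ of this form, with any $\sigma$, a *model*. If $q$ is the prior density of $Y+\mathcal N(0,\sigma^2I)$, then
$$-\nabla\log q(s)=\lambda(s-\mathbb E_\nu Y),\qquad-\nabla^2\log q(s)=\lambda(I-\lambda\,\mathrm{Cov}_\nu Y). \tag{3}$$

Consider additive functions $\psi=\sum_j\psi_j(W_j)$, modulo constants, with the Hilbert norm $\|\psi\|^2=\sum_j\mathrm{Var}_\nu\psi_j$. Let $B\psi=\sum_j\mathrm{Cov}(\psi_j,y_j)$. Its adjoint is $B^*b=b\cdot Y$, and $K:=BB^*=\sum_j\mathrm{Cov}(y_j)$. For $b\in\mathbb R^m$, define
$$|b|_*^2=b^\top(\sigma^2I+K)^{-1}b,$$
$$H(\psi,b)=\mathrm{Var}(\psi+\lambda b\cdot Y)-\lambda|b|^2,\qquad N(\psi,b)=\|\psi\|^2+|b|_*^2 .$$
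Let $\kappa$ be the least constant with $|H|\le\kappa N$. Let $\kappa(r,t)$ be its supremum over models with at most $r$ variables and $\sigma^2\ge t$.

Taking $\psi=0$ shows that
$$\|I-\lambda\,\mathrm{Cov}\,Y\|\le\kappa. \tag{4}$$
Put $F=\psi+\lambda b\cdot Y$ and $\Xi=\lambda b-\lambda\,\mathrm{Cov}(F,Y)$. The bilinear form of $H$ pairs $(\psi,b)$ with $(\phi,b')$ to give $\mathrm{Cov}(F,\phi)-\Xi\cdot b'$. Bounding the dual norm of this functional gives
$$\sum_j\mathrm{Var}\,\mathbb E[F\mid W_j]+\Xi^\top(\sigma^2I+K)\Xi\le\kappa^2N(\psi,b). \tag{5}$$

We bound $\kappa$ by alternating two steps. Increasing the number of variables by a small fraction makes it worse by a constant. Adding a constant amount of noise repairs the loss.

**Lemma 3.** *Let $\nu'$ be a random model on a fixed subset $U$ of the variables, with noise variance at least $\sigma^2/2$. Suppose $\mathbb E\nu_j'=\nu_j$ and $\mathbb E[\nu_j(x)/\nu_j'(x)]\le2$ for all $j\in U$ and all $x$ in the support. Let $K_U=\sum_{j\in U}\mathrm{Cov}_\nu(y_j)$, and let $N'$ be the form $N$ of $\nu'$. Then*
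$$\mathbb EN'(\psi,b)\le\|\psi\|^2+2b^\top(\sigma^2I+K_U)^{-1}b .$$

*Proof.* Variances decrease on average, which handles $\psi$. The quantity $b^\top(\sigma^2I+K_U)^{-1}b$ is the minimum of $\|\phi\|^2+\lambda|b_0|^2$ over representations $b=B\phi+b_0$ with $\phi$ supported on $U$. Take the minimizer, with each $\phi_j$ centered. The function $\phi_j\nu_j/\nu_j'$ is centered under $\nu'$, and its covariance with $y_j$ is unchanged. It therefore gives a representation of $b$ in $\nu'$. Its expected variance is at most $2\,\mathrm{Var}\,\phi_j$. □

**Lemma 4.** *If $t\ge40$, $\kappa(r',t)\le3$ and $r'\le r\le(1+\frac1{400})r'$, then $\kappa(r,t)\le20$.*

*Proof.* Fix $\sigma^2\ge t$ and the maps $y_j$. For $\alpha\in[0,1]$, let $\kappa_\alpha$ be the supremum of $\kappa$ over all priors and targets when the maps are $\alpha y_j$. Point-mass priors are allowed, so this family is closed under conditioning on variables and deleting them.

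After the target is absorbed into the priors, the models have the form $e^{-\lambda\alpha^2|Y|^2/2}\prod w_j$ with $|Y|\le r$. Their likelihood ratios, and hence $H/N$, vary continuously in $\alpha$, uniformly over the priors. So $\kappa_\alpha$ is continuous, and $\kappa_0\le1$. It suffices to show that $\kappa_\alpha\le20$ implies $\kappa_\alpha\le16$.

Reveal variables in uniformly random order until $r'$ remain. We first check the hypothesis of Lemma 3. For an unrevealed $j$, the quantity $\mathbb E[\nu_j(x)/\nu_j'(x)]$ equals one plus the $\chi^2$ divergence of the law of the revealed variables from their law given $W_j=x$. By convexity and data processing, it is at most
$$\max_{x'}\ \sum_{W_{-j}}\frac{\nu(W_{-j}\mid x')^2}{\nu(W_{-j}\mid x)} .$$
These two conditional laws differ by an exponential tilt of $\sum_{i\ne j}y_i$, of norm at most $\lambda$. The logarithm of the sum is a second difference of the log-partition function along this tilt. By (4), it is at most $\lambda^2\cdot21\sigma^2\le\log2$.

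Next let $T=\sigma^2I+K_U$. Since $\mathrm{Cov}(y_j)\preceq T/2$,
$$(T-\mathrm{Cov}\,y_j)^{-1}\preceq T^{-1}+2T^{-1}\mathrm{Cov}(y_j)T^{-1}.$$
Removing a uniform $j\in U$ thus gives an expected inverse of at most $(1+2/|U|)T^{-1}$. As $\sum_{l=r'+1}^r1/l\le1/400$, Lemma 3 gives $\mathbb EN'\le4N$ at every stage.

By the law of total variance, $H$ equals the expected final value of $H$ plus the variances revealed along the way. By (5), a step with $l$ unrevealed variables contributes at most $20^2\,\mathbb EN'/l$. Therefore
$$|H|\le3\cdot4N+\tfrac{20^2}{400}\cdot4N=16N.\qquad\square$$

**Lemma 5.** *There are constants $\tau$ and $t_0$ such that the following holds. If $t\ge t_0$ and $\kappa(r,t)\le20$, then every model with at most $r$ variables and $\sigma^2\ge t+\tau$ satisfies $\kappa\le3$ and $\mathrm{Var}\,\psi\le\frac32\|\psi\|^2$.*

*Proof.* **Reduction.** It suffices to prove, for all $\psi$, that
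$$\big|H(\psi,B\psi)-\|\psi\|^2\big|\le\tfrac12\|\psi\|^2. \tag{6}$$
To see this, put $\psi^\circ=\psi+B^*(\sigma^2I+K)^{-1}(b-B\psi)$. The pairs $(\psi,b)$ and $(\psi^\circ,B\psi^\circ)$ give the same function $F$. Expanding the squares yields
$$H(\psi,b)=\|\psi\|^2-|b-B\psi|_*^2+\big(H(\psi^\circ,B\psi^\circ)-\|\psi^\circ\|^2\big).$$
Since $|B\psi|_*\le\|\psi\|$ and $\|\psi^\circ\|\le\|\psi\|+|b|_*$, both conclusions follow from (6).

**Splitting the noise.** Fix $\psi$ with centered components and $\|\psi\|=1$, and let $b=B\psi$. Write the noise as $\xi+\xi'$, with independent Gaussian parts of variances $\tau$ and $1/\lambda'=\sigma^2-\tau$. Work under the law of $(W,\xi,\xi')$ given $Y+\xi+\xi'=s$. Given $\xi$, the law of $W$ is a model with $\kappa\le20$.

We take $\tau$ large, and then $t_0\ge40\tau$ large. By (3) and (4), the density $h$ of $\xi$ satisfies $-\nabla^2\log h\succeq I/(2\tau)$. The Bakry–Émery criterion [3] then gives
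$$\mathrm{Var}_h\,f\le2\tau\,\mathbb E_h|\nabla f|^2,\qquad\mathbb E_he^{f-\mathbb E_hf}\le e^{\tau\,\mathrm{Lip}(f)^2}. \tag{7}$$

Fix $j$, and let $h_x$ be the density of $\xi$ given $W_j=x$. It is proportional to $e^{-|\xi|^2/2\tau}q(s-\xi-y_j(x))$, where $q$ belongs to the model without $j$ and $\|\nabla^2\log q\|\le20\lambda'\le1/\tau$.

Call any mixture of translates $h_x(\cdot+u)$, $|u|\le1$, a *neighbor*. The density $h$ is one. The logarithmic gradients of any two neighbors differ by $O(1/\tau)$. For a neighbor $h'$ we have $\mathbb E_h[h'/h]=1$, so (7) and Jensen's inequality give $\mathbb E_h\log(h'/h)=O(1/\tau)$. Applying both again yields
$$\mathbb E_hR=1+O(1/\tau)\quad\text{for any product $R$ of boundedly many ratios of neighbors.} \tag{8}$$
In particular $\mathbb E_h[h/h_x]\le2$, so Lemma 3 applies to conditioning on $\xi$.

Define
$$V=\psi-\lambda'b\cdot\xi',\qquad G(\xi)=\mathbb E[V\mid\xi],\qquad\Delta_j=\mathbb E[V\mid\xi,W_j]-G .$$
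In the model given $\xi$, the vector $\Xi$ of (5) is $\nabla G$. Write $K^\xi$ for the matrix $K$ of that model. Then (5) and Lemma 3 give
$$\sum_j\mathbb E\Delta_j^2+\frac{\mathbb E|\nabla G|^2}{\lambda'}+\mathbb E[\nabla G^\top K^\xi\nabla G]=O(1). \tag{9}$$

**An identity.** Given $W$, both $\xi/\tau$ and $\lambda'\xi'$ have mean $\lambda(s-Y)$, and their cross-covariance is $-\lambda I$. Hence
$$H(\psi,b)=\mathrm{Cov}(\psi-b\cdot\xi/\tau,\ V).$$
Also $\nabla\log h=-\xi/\tau+\lambda'\mathbb E[\xi'\mid\xi]$, so integration by parts gives
$$\mathrm{Cov}(b\cdot\xi/\tau,V)=b\cdot\mathbb E\nabla G+\mathrm{Cov}(\lambda'b\cdot\xi',G).$$

Let $\zeta_j=\xi+y_j$ and $\tilde\psi_j=\mathbb E[\psi_j\mid\zeta_j]$. Given $(W_{-j},\xi')$, the law of $W_j$ depends only on $\zeta_j$. Since $V-\psi_j$ is a function of $(W_{-j},\xi')$,
$$\mathrm{Cov}(\psi_j,V-\psi_j)=\mathbb E[\tilde\psi_j(V-\psi_j)]=\mathbb E[\tilde\psi_j(G+\Delta_j-\psi_j)].$$
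Let $y_j'$ be a conditionally independent copy of $y_j$ given $\zeta_j$. Then $\mathbb E[\tilde\psi_jG]=\mathbb E[\psi_jG(\xi+y_j-y_j')]$. Combining these equations,
$$H(\psi,b)-1=\mathrm{Var}\,G+\sum_j\mathbb E[\tilde\psi_j(\Delta_j-\psi_j)]+\sum_jE_j, \tag{10}$$
where
$$E_j=\mathbb E\big[\psi_j\big(G(\xi+y_j-y_j')-G(\xi)\big)\big]-\mathrm{Cov}(\psi_j,y_j)\cdot\mathbb E\nabla G .$$

**The three terms.** By (7) and (9), $\mathrm{Var}\,G=O(\tau\lambda)$.

The density $\bar h$ of $\zeta_j$ and its conditional densities given $W_j$ are neighbors. By (8), their $\chi^2$ divergences are $O(1/\tau)$. Cauchy–Schwarz then gives $\mathbb E\tilde\psi_j^2=O(1/\tau)\,\mathrm{Var}\,\psi_j$. With (9), the second term of (10) is $O(\tau^{-1/2})$.

For $E_j$, write $y=y_j(x)$, $y'=y_j(x')$ and $y_\alpha=(1-\alpha)y+\alpha y'$. The triple consisting of $\xi+\alpha(y_j-y_j')$, $W_j$ and its copy has density $\nu_j(x)\nu_j(x')\,h\,R_\alpha$, where
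$$R_\alpha=\frac{h_x(\cdot+y_\alpha-y)\,h_{x'}(\cdot+y_\alpha-y')}{h\ \bar h(\cdot+y_\alpha)} .$$
Integrating $\nabla G$ along the segment therefore gives
$$E_j=\int_0^1\sum_{x,x'}\nu_j(x)\nu_j(x')\psi_j(x)\,\mathbb E_h\big[(R_\alpha-1)\,(y-y')\cdot\nabla G\big]\,d\alpha .$$
Put $R_*=h_xh_{x'}/h^2$. Expanding the square and using (8) gives $\mathbb E_h[(R_\alpha-1)^2/R_*]=O(1/\tau)$. Under the weight $\nu_j(x)\nu_j(x')hR_*$, the values $x,x'$ are independent draws of $W_j$ given $\xi$. Cauchy–Schwarz thus yields
$$|E_j|\le O(\tau^{-1/2})\,(\mathrm{Var}\,\psi_j)^{1/2}\,\big(\mathbb E[\nabla G^\top\mathrm{Cov}(y_j\mid\xi)\nabla G]\big)^{1/2}.$$
By (9), $\sum_j|E_j|=O(\tau^{-1/2})$.

So (10) is $O(\tau\lambda+\tau^{-1/2})$, which proves (6) for suitable $\tau$ and $t_0$. □

*Proof of Theorem 3.* For fixed $r$, a model is within a factor $e^{\lambda r^2/2}$ of a product law. Also $K\preceq rI$ and $\mathrm{Var}(b\cdot Y)\le r^2|b|^2$. Hence $\kappa(800,t)\le3$ for a large constant $t$. Alternating Lemmas 4 and 5 for $O(\log r)$ rounds gives
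$$\kappa\le3,\qquad\mathrm{Var}\,\psi\le\tfrac32\|\psi\|^2 \tag{11}$$
for all models with at most $r$ variables and $\sigma^2\ge C_0\log(2r)$.

(a) Tilting $\nu$ by a linear function of $Y$ only changes $s$. By (4), every such tilt has $\mathrm{Cov}\,Y\preceq4\sigma^2I$. This bounds the second derivative of the log-moment generating function.

(b) We have $\nu_j\propto w_j\,q(s-y_j)$, where $q$ belongs to the model without $j$ and $\|\nabla^2\log q\|\le3\lambda$. By (3), $\theta=-\mathbb E_\nu\nabla\log q(s-y_j)$. So $\log q(s-y)-\theta\cdot y$ varies by at most $3\lambda$ over the range of $y_j$.

(c) We follow [1]. Let $\pi$ be a law absolutely continuous with respect to $\nu$, and put $z_j=\pi_j/\nu_j$. The function
$$\alpha\mapsto\log\mathbb E_\nu\prod_j(1+\alpha(z_j-1))^{2/3}$$
vanishes at 0, as does its derivative. Put $\psi_j=(z_j-1)/(1+\alpha(z_j-1))$. The second derivative is $\frac49\mathrm{Var}\,\psi-\frac23\sum_j\mathbb E\psi_j^2$, computed in a model with reweighted priors. It is nonpositive by (11). Thus $\mathbb E_\nu\prod_jz_j^{2/3}\le1$, and the variational formula for entropy gives
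$$\sum_j\mathrm{KL}(\pi_j\|\nu_j)\le\tfrac32\mathrm{KL}(\pi\|\nu).$$
This also holds after conditioning on any variables.

Let $\mathcal E_l$ be the expected conditional divergence of $l$ uniformly chosen variables, given the rest. The chain rule gives $\mathcal E_l-\mathcal E_{l-1}\le\frac3{2l}\mathcal E_l$. Hence $\mathcal E_1\ge cr^{-3/2}\mathrm{KL}(\pi\|\nu)$. By convexity, one Gibbs update reduces the divergence by at least $\mathcal E_1$. The initial divergence is at most $\lambda r^2/2$, and Pinsker's inequality concludes the proof. □

### 4.4 Correctness Proofs

Give each choice of hidden values and slacks the weight $\prod w\prod g$. Let $\hat Z(s)$ be the total weight of the choices whose contributions sum to $s$, and let $\hat\nu_s$ be the resulting law. By Lemma 1(i), the legal choices have weight $Z(s)=P(S=s)$, and decoding them gives exactly $\nu_s$. Write $\varepsilon(s)=1-Z(s)/\hat Z(s)$ for the probability of an illegal choice.

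Under $\hat\nu_s$, the hidden values have law proportional to $\prod w\prod_ag^{*M}(s_a-Y_a)$. Since $mM\le k$, Lemma 2 puts this within a factor $1+O(ke^{-v})$ of the target of step 1.

Our parameters give $D^2/\sigma^2=O(n^{-2})$, so Theorem 3 applies. Steps 1 and 2 therefore sample $\hat\nu_s$ to within $\delta/2$, for every $s$. Whenever $Z(s)>0$,
$$\|\mathrm{Law}(\text{output}\mid s)-\nu_s\|_{TV}\le\delta/2+\varepsilon(s). \tag{12}$$

Let $\theta$ be admissible. Under $\mu^\theta$, the law of $S$ is proportional to $Z(s)e^{\theta\cdot s}$. Since $\varepsilon\le\hat Z/Z-1$,
$$\mathbb E\,\varepsilon(S)\le\frac{\sum_s\hat Z(s)e^{\theta\cdot s}}{\sum_sZ(s)e^{\theta\cdot s}}-1\le(1+e^{-cn})^k-1\le\delta/2 .$$
The middle step holds because both sums factor over the batches and the remaining variables, so that Lemma 1(ii) applies to each batch. This proves the error bound of Theorem 2.

### 4.5 Runtime Bounds

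A Gibbs update samples a hidden value from a law proportional to $w(\omega)e^{b\cdot y(\omega)-\lambda|y(\omega)|^2/2}$, with $|y|\le D$.

First drop the quadratic factor. The weight then factors over the switches, apart from its dependence on a small state. That state consists of the number of active switches seen in the current block, the number of ones among the first $n$ of them, and whether a labelled block has occurred. Dynamic programming samples this law, and the initial law of step 1, in polynomial time. Rejection restores the quadratic factor, with acceptance probability at least $e^{-\lambda D^2/2}\ge1/2$.

Step 2 draws the slacks one at a time. By Lemma 2, each conditional law is a discrete Gaussian on $\mathbb Z$ up to relative error $O(Me^{-v})$. Capping the rejection loops, truncating Gaussian tails and computing to polynomial precision add errors that fit within the $\delta/2$ of (12). Since $n\le k$, the total time is polynomial. This completes the proof of Theorem 2. □

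## 5 Multiway Tables

Consider tables with $k=L_1\cdots L_d$ cells. Let $\Gamma$ be a nonempty family of proper subsets of $\{1,\dots,d\}$, closed under taking subsets. We fix the marginal table of each $T\in\Gamma$.

The *model space* $\mathcal M$ consists of sums of functions of a cell $c$ that each depend only on $c_T$, for some $T\in\Gamma$. Fixing the margins means fixing the inner products of the table with $\mathcal M$. In this section, constants may depend on $d$ and on the stated model parameters.

### 5.1 Switches for tables

The ordinary margins satisfy linear relations, so they cannot be changed one at a time. We use different coordinates.

Arrange the levels of each factor in a binary tree with root 1, in which $l$ has parent $\lfloor l/2\rfloor$. Let $\varphi(l)$ be the indicator vector of the path from $l$ to the root. Index the constraints by the cells $a$ with $\{j:a_j\ne1\}\in\Gamma$. Let $f_c$ be the restriction of $\bigotimes_j\varphi(c_j)$ to these indices, and let $A$ be the matrix with columns $f_c$.

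The rows of $A$ form a basis of $\mathcal M$. So $S=AX$ is an integer vector that determines, and is determined by, the margins. Moreover $|f_c|^2=O(\log^dk)$.

**Lemma 6.** *Suppose $L=\min_jL_j\ge C\log(k/\delta)$. In polynomial time, with probability at least $1-\delta$, one can find $\Omega(L)$ sets of cells for each constraint $a$, all mutually disjoint. Each set has at most $2^d$ cells and satisfies $\sum_c\pm f_c=e_a$ for known signs.*

*Proof.* Let $T=\{j:a_j\ne1\}$ and $l\in\{2,\dots,L\}$. For $j\in T$, put $\partial_j=\varphi(a_j)-\varphi(\lfloor a_j/2\rfloor)$, which is the unit vector at $a_j$. Then
$$e_a=\bigotimes_{j\in T}\partial_j\otimes\bigotimes_{j\notin T}\varphi(1)\ -\ \bigotimes_{j\in T}\partial_j\otimes\bigotimes_{j\notin T}(\varphi(1)-\varphi(l))$$
after restriction. Indeed, the second tensor is supported on indices with no entry equal to 1, and these are not constraints.

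Expanding gives a signed set of cells with $c_j\in\{a_j,\lfloor a_j/2\rfloor\}$ on $T$ and $c_j\in\{1,l\}$ off $T$. Each of these cells has some coordinate equal to $l$. A cell therefore lies in at most $d\,6^d$ of the sets, over all $a$ and $l$. So the intersection graph of the sets has bounded degree.

Rank the sets at random, and keep each one that outranks all its neighbors. Each constraint has $\Omega(L)$ candidates at mutual distance at least 3. These are kept independently, each with constant probability. A Chernoff bound and a union bound over the constraints finish the proof. □

Merge each such set into one variable. Its two designated values are the complementary 0/1 patterns given by the signs. It is a switch whenever every cell takes each of the values 0 and 1 with probability bounded below.

### 5.2 Typical margins

**Theorem 4.** *Fix $d$ and $\beta$. Let the cells be independent, and either all Bernoulli with log-odds $\eta_c$ or all Poisson with means $e^{\eta_c}$, where $\eta\in\mathcal M$ and $\|\eta\|_\infty\le\beta$. Suppose $\min_jL_j\ge C\log^{d+15}(k/\delta)$. There is a polynomial-time algorithm that is given the margins but not $\eta$, and whose output has expected total variation distance at most $\delta$ from the conditional law of the table given its margins.*

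*Proof.* In the Poisson case, condition every cell to be at most $C\log(k/\delta)$. This changes the prior by at most $\delta$ in total variation, and hence changes the average posterior error by $O(\delta)$.

Use $\eta=0$ as the base prior. The true parameter is $\eta=A^\top\theta$ for some $\theta$, which is admissible for a constant $\gamma$. We have $\rho^2=O(\log^{d+2}(k/\delta))$, so Lemma 6 supplies enough switches. Apply Theorem 2 and rescale $\delta$. □

### 5.3 Near-regular margins

**Theorem 5.** *Fix $d$ and $p\in(0,1)$. There are $c_0,C>0$ with the following property. Suppose $\min_jL_j\ge C\log^{d+15}(k/\delta)$. Suppose the prescribed margins are integers, and are the margins of some real table $\bar x$ with $\|\bar x-p\|_\infty\le c_0$. Then a binary table with these margins exists. Moreover, GABS samples one in polynomial time, within total variation $\delta$ of uniform.*

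*Proof.* Use the Bernoulli($p$) prior. The total count is fixed, so $\nu_s$ is uniform. Choose $\gamma$ so that $\theta$ is admissible whenever $\|A^\top\theta\|_\infty\le1$, and take the switches from Lemma 6. By (12), it suffices to show that $\varepsilon(s)\le\delta/4$, after rescaling $\delta$. This also gives $Z(s)>0$.

For a real target $s$, let $\nu$ be the target law of step 1. Put $\theta=\theta(s)=\lambda(s-\mathbb E_\nu Y)$ and $\eta=A^\top\theta$. Let $\mathsf m(\eta)$ be the table of cell means under $\mu^\theta$.

**An approximate mean equation.** We claim that if $\theta$ is admissible, then
$$s=A(\mathsf m(\eta)+\mathsf e),\qquad\|\mathsf e\|_\infty=O(1/n). \tag{13}$$
In the identity $s=\mathbb E_\nu Y+\sigma^2\theta$, assign the share $v\theta_ae_a$ of $\sigma^2\theta$ to each batch of constraint $a$. For a cell outside the batches, Theorem 3(b) shows that its mean is $\mathsf m(\eta)_c+O(n^{-2})$.

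For a batch, define a real table $\hat x(\omega,u)$ on its cells. If a block is labelled, set each erased switch to $x^0+\frac{z+u}n(x^1-x^0)$. Otherwise, add $u(x^1-x^0)$ to one fixed switch. In both cases $\hat x$ is affine in $u$, has entries at most $1+|u|$ in size, and satisfies $A\hat x=y(\omega)+ue_a$. For legal pairs, it is the mean of the decoded table.

Under the normalized tilted weights of Lemma 1(ii), $\omega$ and $u$ are independent, and $\mathbb Eu^2=O(n^2)$. Lemma 1 and Cauchy–Schwarz give $\mathbb E\hat x(\omega,u)=\mathsf m(\eta)+O(e^{-cn})$ entrywise. By Lemma 2, the same holds with $u$ replaced by $v\theta_a$.

By Theorem 3(b), replacing the tilted law of $\omega$ by its law under $\nu$ costs $O(n\lambda D^2)=O(1/n)$ per entry. The batches are disjoint, so (13) follows.

**Bounding the tilt.** Let $\mathsf A_j$ average over factor $j$. The orthogonal projection onto $\mathcal M$ is
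$$P=\sum_{T\in\Gamma}\prod_{j\in T}(I-\mathsf A_j)\prod_{j\notin T}\mathsf A_j ,$$
so $\|P\|_{\infty\to\infty}\le3^d$. Put $\beta=p(1-p)/3^d$ and $c_0=\beta^2/8$. Take $n$ large enough that $\|\mathsf e\|_\infty\le c_0$.

Suppose $s=A\bar x$ with $\|\bar x-p\|_\infty\le c_0$, and suppose $\|\eta\|_\infty\le\beta$. Then (13) gives $P(\mathsf m(\eta)+\mathsf e-\bar x)=0$. Also $P\eta=\eta$, and $|\mathsf m(\eta)_c-p-p(1-p)\eta_c|\le\eta_c^2/2$. Hence
$$\beta\|\eta\|_\infty\le2c_0+\|\eta\|_\infty^2/2,$$
which improves the bound to $\|\eta\|_\infty\le\beta/2$.

Let $s_0$ maximize the prior density of $Y+\mathcal N(0,\sigma^2I)$. By (3), $\theta(s_0)=0$. By (13), $s_0$ is also the image of a table within $c_0$ of $p$. The same is then true of every point on the segment from $s_0$ to our target. Since $\theta(\cdot)$ is continuous, $\|\eta\|_\infty\le\beta/2$ holds along the whole segment. Thus $\theta(s)$ is admissible.

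**Bounding the failure probability.** Fix a batch of constraint $a$, and put $U=s_a-Y_a$. By Theorem 3(a), $|\lambda U-\theta_a|\le1/n$ except with probability $2e^{-\sigma^2/8n^2}$. By Lemma 2, given the hidden values, the slack of this batch equals $u$ with probability at most $Cv^{-1/2}g(u-v\lambda U)$.

On the event just described, the values $|u|>2n$ have total probability $O(e^{-cn})$. For $|u|\le2n$, the bound is at most $Cv^{-1/2}g(u-v\theta_a)$, a constant times the tilted law of $u$. By Theorem 3(b), the law of $\omega$ is also at most a constant times its tilted law.

Lemma 1(ii) now shows that the batch is illegal with probability $O(e^{-cn})$. A union bound over the batches gives $\varepsilon(s)\le\delta/4$. □

When all sides equal $L$ and all $t$-way margins are equal, these binary tables are the simple orthogonal arrays of strength $t$ with $d$ columns and $L$ symbols. For fixed $t<d$ and large $L$, Theorem 5 samples them almost uniformly when they contain a constant fraction, bounded away from 0 and 1, of all possible rows.

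## 6 Discussion and Generalization

**Efficiency:** We did not optimize the exponent 13 or the constants. The results are asymptotic, and they do not certify GABS at practical table sizes.

**Other targets:** Inequality (12) holds for every feasible target. The assumptions on $s$ serve only to bound the probability of FAIL, which can be observed. When failures are rare, the output is accurate.

**Generalization:** We have not treated continuous variables or dependent priors. Theorem 5 also does not reach sparse designs such as Latin squares, in which each constraint involves only one nonzero cell.

## 7 Conclusion

Exact sum constraints need not make inference intractable, even when there are nearly as many constraints as variables. If the variables have bounded effects and every constraint has polylogarithmically many switches, the posterior can be sampled in polynomial time for data from the model. For tables with a fixed number of factors and enough levels, this gives polynomial-time conditional sampling under hierarchical models with bounded parameters. It also gives almost uniform sampling of dense binary tables for all near-regular margins.
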